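# Sharp Minimax Risks under Wasserstein Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein contamination may move every observation, subject to a bound on the average displacement. Chao and Dobriban found the exact minimax risk of location estimation under joint contaminations. For independent contaminations and for linear regression, their bounds leave a gap outside special cases. We sharpen both results.

For location estimation under independent contaminations, we determine the minimax risk up to a factor $1+O(n^{-1/6})$. This holds for every norm, loss exponent, Wasserstein order and contamination level, with symmetric noise subject only to their moment bound. For Gaussian noise, the remainder is also uniform in the dimension and the norm. The sample mean can miss the optimal constant, while a one-step M-estimator attains it.

For linear regression, we obtain the exact finite-sample minimax risk under any finite family of seminorm moment constraints. On the class of Chao and Dobriban, least squares is exactly minimax for prediction and estimation in every $\ell_q$ norm. When the whole noise vector is constrained, all linear estimators can be suboptimal by a power of $n$.

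## 1 Introduction

Calibration errors and similar distortions tend to affect a whole sample slightly. A natural model lets an adversary replace the law of the data by any law within Wasserstein distance $\varepsilon$. How much accuracy is lost, and which estimators lose no more than necessary?

Chao and Dobriban (2023), henceforth CD, study these questions for Wasserstein-$r$ contaminations in $\ell_q$ and the loss $\|\cdot\|_q^r$. Suppose that the averaged noise has $r$th moment at most $s^r$. They show that the minimax risk of location estimation is $(s+\varepsilon)^r$ when the perturbations can be coordinated across the sample. For independent contaminations (IC), they find the exact risk when $q=r=2$, and otherwise determine it within a factor $2^r$. In regression, their bounds on the estimation risk are also up to a factor $2^r$ apart, and the gap for prediction can grow with $n$.

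**Table 1.** Summary of the minimax risks. Here $g\sim N(0,I_p)$. The formulas marked † apply when the other moment constraint is slack; Theorem 10 covers all values of both constraints.

| Problem | CD | This paper |
|---|---|---|
| Location (IC), symmetric noise | Between $\max\{\varepsilon,s+\varepsilon/\sqrt n\}^r$ and $(s+\varepsilon)^r$ | $(1+O(n^{-1/6}))\,\Gamma(s,\varepsilon)$ |
| Location (IC), standard normal noise, $q=2$, $r=1$ | Within a factor $2$ | $(1+O(n^{-1/6}))\,\mathbb E\lVert g/\sqrt n+\varepsilon e_1\rVert_2$, uniformly in $p$ |
| Regression, prediction | Between $(s_{\rm pred}+\rho)^r$ and $(s_{\rm pred}+\lVert P_X\rVert_{q\to q}\rho)^r$ | $(s_{\rm pred}+\lVert P_X\rVert_{q\to q}\rho)^r$ † |
| Regression, estimation | Within a factor $2^r$ | $(s_{\rm est}+\lVert X^\dagger\rVert_{q\to q}\rho)^r$ † |

Our contributions are as follows.

1. For IC location estimation with symmetric noise, the minimax risk is asymptotically
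$$
\Gamma(s,\varepsilon):=\sup\big\{\mathbb E\|G+b\|^r:\ G\text{ centered Gaussian},\ \mathbb E\|G\|^r\le s^r,\ \|b\|\le\varepsilon\big\},
$$
with a finite-sample remainder (Theorem 1). The value is the same for every Wasserstein order from $1$ to $\infty$.

2. The sample mean does not always attain this constant (Proposition 3). For Gaussian noise and $q=r\ge2$, it is optimal up to the loss of a single observation (Proposition 4).

3. For regression, we give an exact formula for the minimax risk under general moment constraints (Theorem 9). It closes both gaps in the regression theorem of CD, for every design and all $q,r$ (Theorem 10).

4. CD ask whether optimality can require methods other than the classical ones. Under a moment bound on the whole noise vector, it can require nonlinear estimators (Theorem 11).

The main new tool for location estimation is a decoupling inequality (Lemma 6). In any normed space, it compares i.i.d. perturbations that depend on the noise with a deterministic shift.

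### 1.1 Notations

A bar denotes an average over $i\in[n]=\{1,\dots,n\}$. For a random vector in a normed space, $\|V\|_{L^r}=(\mathbb E\|V\|^r)^{1/r}$. We call $V$ symmetric if $V$ and $-V$ have the same law. Gaussian laws may be degenerate. For a matrix $X$ of full column rank, $X^\dagger=(X^\top X)^{-1}X^\top$ and $P_X=XX^\dagger$. Throughout, $r\in[1,\infty)$, and $C_r$ is a constant that depends only on $r$ and may change between occurrences.

We use three standard inequalities; see Ledoux and Talagrand (1991).

- **Bernstein.** A sum of independent centered real variables, each bounded by $\delta$ and with total variance $v$, has $L^r$ norm at most $C_r(\sqrt v+\delta)$.
- **Hoffmann-Jørgensen.** A sum $S$ of independent symmetric vectors of norm at most $\delta$ satisfies $\|S\|_{L^2}\le C(\|S\|_{L^1}+\delta)$, with $C$ absolute.
- **Khintchine–Kahane.** Any two $L^r$ norms of a Rademacher sum, or of a centered Gaussian vector, are comparable, with constants that depend only on the exponents.

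### 1.2 Contamination Models

Fix a norm $\|\cdot\|$ on $\mathbb R^p$. For $u\in[1,\infty]$, let $W_u(\mu,\nu)$ be the minimum of $\|Z-Z'\|_{L^u}$ over couplings of $\mu$ and $\nu$. In the location model, $\mu$ is the law of $\theta+E_1$. Under IC, we observe an i.i.d. sample from some $\nu$ with $W_u(\mu,\nu)\le\varepsilon$. Equivalently,
$$
Z_i'=\theta+E_i+D_i,\qquad (E_i,D_i)\text{ i.i.d.},\qquad \|D_i\|_{L^u}\le\varepsilon. \tag{1}
$$
The perturbation $D_i$ may depend on $E_i$. The regression model is defined in Section 3.

### 1.3 Minimax Estimators and Risk

For a class $\mathcal E$ of noise laws, let
$$
\mathcal M_I(\varepsilon,u;\mathcal E):=\inf_{\hat\theta}\ \sup\ \mathbb E\|\hat\theta(Z')-\theta\|^r .
$$
The supremum runs over $\theta\in\mathbb R^p$ and all models (1) with noise law in $\mathcal E$. We consider three classes.

- $\mathcal P(s)$ consists of the laws such that $\|\bar E\|_{L^r}\le s$ and $c\mapsto\mathbb E\|\bar E+c\|^r$ is minimized at zero. This is the class of CD.
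- $\mathcal S(s)\subset\mathcal P(s)$ consists of the symmetric laws with $\|\bar E\|_{L^r}\le s$.
- $\mathcal N(\mathcal K)=\{N(0,\Sigma):\Sigma\in\mathcal K\}$, for a nonempty bounded set $\mathcal K$ of nonzero covariance matrices.

CD take an $\ell_q$ norm and $u=r$. Their lower bounds use Gaussian noise, so their bounds for $\mathcal P(s)$ also hold for $\mathcal S(s)$.

### 1.4 Related Work

Minimax robustness goes back to Huber (1964), and Donoho and Liu (1988) treat general neighborhoods at the population level. Rates under Wasserstein-1 contamination were obtained by Zhu, Jiao and Steinhardt (2022) and Liu and Loh (2022). Nietert, Goldfeld and Shafiee (2024) and Pittas and Pensia (2024) allow outliers as well. The bounds in these four papers hold up to constant factors. CD is the closest earlier work, and to our knowledge it has the best previous constants for the problems studied here.

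Other work uses Wasserstein geometry with different criteria. Examples are mean square estimation of a random signal (Nguyen et al., 2023), the sensitivity of unbiased estimators (García Trillos, Jaffe and Sen, 2025), and regret in regression (Nietert and Kuhn, 2026).

Our location estimator is built from known parts. These are the metric median of means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016), a one-step correction (Bickel, 1975), and the influence function of Fair (1974), with a growing truncation level as in Catoni (2012). Our lower bounds follow CD in combining randomly signed shifts with the Hunt–Stein argument.

The regression formula is related to optimal recovery (Micchelli and Rivlin, 1977) and to duality over Wasserstein balls (Blanchet and Murthy, 2019). The geometry behind Theorem 11 is classical (Sobczyk, 1941; Franchetti, 1990). What we add there is its identification with a minimax risk.

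## 2 Location Parameter Estimation

### 2.1 Independent Contaminations

For $G_\Sigma\sim N(0,\Sigma)$, define
$$
\Psi_n(\varepsilon,\mathcal K):=\sup_{\Sigma\in\mathcal K,\ \|b\|\le\varepsilon}\mathbb E\|n^{-1/2}G_\Sigma+b\|^r .
$$
This is the worst-case risk of the sample mean when the adversary can only translate the sample.

**The estimator.** Let $m=\lceil2r\rceil$ and $k=2m-1$. Let $U_1,\dots,U_k$ be the means of $k$ disjoint blocks of $\lfloor n/k\rfloor$ observations. For each $j$, find the smallest closed ball centered at $U_j$ that contains at least $m$ block means, counted with multiplicity. Let $\tilde\theta$ be the center of the smallest of these balls, with ties broken by index. Set
$$
\hat\theta:=\tilde\theta+\frac1n\sum_{i=1}^n\psi(Z_i'-\tilde\theta),\qquad
\psi(x):=\frac{x}{1+\|x\|/L},\qquad L:=n^{2/3}(s+\varepsilon). \tag{2}
$$

**Theorem 1 (Sharp risk under IC).** *Fix any norm on $\mathbb R^p$, and let $r\ge1$, $u\in[1,\infty]$, $\varepsilon\ge0$ and $n\ge4r+1$.*

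**(A)** *For every $s>0$,*
$$
\Gamma(s,\varepsilon)\le\mathcal M_I(\varepsilon,u;\mathcal S(s))\le(1+Cn^{-1/6})\,\Gamma(s,\varepsilon).
$$
*The constant $C$ depends only on $r$ and $p$. For the Euclidean norm, it depends only on $r$.*

**(B)** *For every $\mathcal K$,*
$$
\Psi_n(\varepsilon,\mathcal K)\le\mathcal M_I(\varepsilon,u;\mathcal N(\mathcal K))\le(1+C_rn^{-1/6})\,\Psi_n(\varepsilon,\mathcal K).
$$

*The estimator (2) satisfies both upper bounds, with $s=\Psi_n(0,\mathcal K)^{1/r}$ in (B). The lower bounds hold for all $n\ge1$.*

No relation between $\varepsilon$ and $n$ is assumed. Part (A) allows infinite variance when $r<2$. Part (B) puts no restriction on the dimension, even for $\ell_1$ and $\ell_\infty$.

**Least favorable perturbations.** To first order, the worst case is Gaussian noise together with the shifts $D_i\equiv\pm b$. These shifts lie in the $W_\infty$ ball. Hence the much larger $W_1$ ball does not increase the leading constant.

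The risk is explicit in several cases. Corollary 2 and Propositions 3 and 5 are proved in Appendix A.3.

**Corollary 2 (Explicit values).**

1. *If $p=1$, then $\Gamma(s,\varepsilon)=\mathbb E\big|sg/\|g\|_{L^r}+\varepsilon\big|^r$, where $g\sim N(0,1)$.*
2. *For the $\ell_q$ norm with $q=r\in[1,2]$ and $p\ge2$, we have $\Gamma(s,\varepsilon)=s^r+\varepsilon^r$.*
3. *For $q\in\{1,\infty\}$, $r=1$ and $p\ge2$, we have $\mathcal M_I(\varepsilon,u;\mathcal P(s))=s+\varepsilon$ for every $n$.*
4. *For $q=2$ and $r=1$, we have $\sqrt{(p-1)/n+\varepsilon^2}\le\Psi_n(\varepsilon,\{I_p\})\le\sqrt{p/n+\varepsilon^2}$.*

**Proposition 3 (Suboptimality of the sample mean).** *Let $\varepsilon>0$ and $n\ge1$.*

1. *If $u=r=1$, the worst-case risk of $\bar Z'$ for a given noise law is $\mathbb E\|\bar E\|+\varepsilon$.*
2. *If $p=1$ and $r<2$, its worst-case risk over $\mathcal S(s)$ is at least $s^r+\varepsilon^r$, which exceeds $\Gamma(s,\varepsilon)$.*

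Consider standard normal noise and Euclidean $W_1$ contamination, the setting shared by CD and Liu and Loh (2022). As $n,p\to\infty$, the minimax risk is asymptotic to $\sqrt{p/n+\varepsilon^2}$, while the risk of the sample mean is asymptotic to $\sqrt{p/n}+\varepsilon$. At $\varepsilon=\sqrt{p/n}$, the sample mean loses a factor $\sqrt2$.

In some cases, a short argument gives a much smaller remainder. It also shows the idea behind the proof of Theorem 1.

**Proposition 4 (The cost of one observation).** *Let $n\ge2$. Suppose either that $u=\infty$, or that the norm is $\ell_r$ with $u\ge r\ge2$. Then*
$$
\Psi_n(\varepsilon,\mathcal K)\le\mathcal M_I(\varepsilon,u;\mathcal N(\mathcal K))\le\Psi_{n-1}(\varepsilon,\mathcal K)\le\Big(\frac n{n-1}\Big)^{r/2}\Psi_n(\varepsilon,\mathcal K),
$$
*and the sample mean satisfies the upper bound.*

*Proof.* Let $\bar E_{-i}$ be the average of the $E_j$ with $j\ne i$. Then
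$$
\bar E+\bar D=\frac1n\sum_{i=1}^n(\bar E_{-i}+D_i).
$$
By convexity, the risk of $\bar Z'$ is at most $\mathbb E\|W+D_1\|^r$, where $W\sim N(0,\Sigma/(n-1))$ is independent of $D_1$. If $u=\infty$, conditioning on $D_1$ bounds this by $\Psi_{n-1}$.

For the second case, we use a concavity property behind the inequality of Hanner (1956). The derivative of $t\mapsto|w+t^{1/r}|^r+|w-t^{1/r}|^r$ equals
$$
(1+y)^{r-1}+\operatorname{sgn}(1-y)|1-y|^{r-1},\qquad y=|w|t^{-1/r}.
$$
For $r\ge2$ this is nondecreasing in $y$, so the function is concave in $t$. By the symmetry of $W$ and Jensen's inequality in each coordinate, $\mathbb E\|W+D_1\|_r^r\le\mathbb E\|W+b\|_r^r$, where $b_j=\|D_{1j}\|_{L^r}$. This vector satisfies $\|b\|_r\le\varepsilon$.

The first inequality of the proposition is the lower bound of Theorem 1, and the last follows by rescaling. ∎

For $q=r=2$ and $\operatorname{Tr}\Sigma=\sigma^2$, we get $\Psi_{n-1}=\varepsilon^2+\sigma^2/(n-1)$. This is the exact risk found by CD above their phase transition, so the upper bound cannot be improved in general.

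Finally, the symmetry assumption in part (A) cannot simply be removed.

**Proposition 5 (Asymmetric noise).** *Let $p=1$ and $r>2$. If $\varepsilon/s$ is large enough, depending only on $r$, then $\inf_{n\ge1}\mathcal M_I(\varepsilon,u;\mathcal P(s))>\Gamma(s,\varepsilon)$.*

### 2.2 Upper Bound

In a general norm, an average of perturbations need not concentrate around its mean. The next lemma uses only the concentration of their average length.

**Lemma 6 (Decoupling).** *Let $\eta\in(0,1]$, and let $(A_i,B_i)$, $i\in[n]$, be i.i.d. pairs of random vectors. Suppose that $\|A_i\|,\|B_i\|\le2n\eta^2$, $\|\bar A\|_{L^r}\le1$ and $\mathbb E\|B_1\|\le\varepsilon\le1$. Then*
$$
\mathbb E\|\bar A+\bar B\|^r\le\max_{\|b\|\le\varepsilon}\mathbb E\|\bar A+b\|^r+C_r\eta .
$$

*Proof.* We may assume $\varepsilon>0$. Define
$$
c_i=\|B_i\|+\varepsilon-\mathbb E\|B_1\|,\qquad b_i=\frac{\varepsilon B_i}{c_i},\qquad \omega_i=\frac{c_i}{n\bar c},
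$$
with $b_i=0$ if $c_i=0$, and $\omega_i=1/n$ if $\bar c=0$. Then $\mathbb Ec_i=\varepsilon$, $\|b_i\|\le\varepsilon$, and the $\omega_i$ are probability weights.

Put $B^*=\sum_i\omega_ib_i$ and $\xi=|\bar c-\varepsilon|$. Since $\bar B=(\bar c/\varepsilon)B^*$, we have $\|\bar B-B^*\|\le\xi$. The variable $\bar c-\varepsilon$ is a sum of independent centered terms bounded by $2\eta^2$, with total variance at most $\mathbb E\|B_1\|^2/n\le2\eta^2$. Bernstein's inequality gives
$$
\|\xi\|_{L^r}\le C_r\eta. \tag{3}
$$

**Convexity.** Let $d_i=\|\bar A+b_i\|^r-\|\bar A\|^r$, so that $|d_i|\le r\varepsilon(\|\bar A\|+1)^{r-1}$. Since $\omega_i=c_i/(n\varepsilon)+(1-\bar c/\varepsilon)\omega_i$,
$$
\|\bar A+B^*\|^r-\|\bar A\|^r\le\sum_i\omega_id_i\le\frac1{n\varepsilon}\sum_ic_id_i+r\xi(\|\bar A\|+1)^{r-1}.
$$
By exchangeability, Hölder's inequality and (3),
$$
\mathbb E\|\bar A+B^*\|^r-\mathbb E\|\bar A\|^r\le\varepsilon^{-1}\mathbb E[c_1d_1]+C_r\eta. \tag{4}
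$$

**Resampling one observation.** Form $\bar A'$ from $\bar A$ by replacing $A_1$ with a fresh independent copy. Then $\bar A'$ has the law of $\bar A$ and is independent of $(c_1,b_1)$. Moreover, $\|\bar A-\bar A'\|\le4\eta^2$, so
$$
d_1\le\|\bar A'+b_1\|^r-\|\bar A'\|^r+8r\eta^2(\|\bar A'\|+5)^{r-1}.
$$
Multiply by $c_1/\varepsilon$, which is nonnegative with mean one, and condition on $(c_1,b_1)$. This gives
$$
\varepsilon^{-1}\mathbb E[c_1d_1]\le\max_{\|b\|\le\varepsilon}\mathbb E\|\bar A+b\|^r-\mathbb E\|\bar A\|^r+C_r\eta^2 .
$$
Together with (4), this proves the claim with $B^*$ in place of $\bar B$. Since $\|\bar A+B^*\|_{L^r}\le2$, (3) shows that replacing $B^*$ by $\bar B$ adds at most $C_r\eta$. ∎

The function $\psi$ is chosen because it does not increase the transport cost in any norm.

**Lemma 7 (Contraction).** *Let $\chi(x)=x-\psi(x)$. For all $x,y$, we have $\|\psi(x)\|\le L$ and*
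$$
\|\psi(x)-\psi(y)\|\le\|x-y\|,\qquad
\|\chi(x)-\chi(y)\|\le2\min\Big\{1,\frac{\|x\|\vee\|y\|}L\Big\}\|x-y\|.
$$

*Proof.* The bound on $\|\psi(x)\|$ is immediate. Suppose $\alpha:=\|x\|/L\ge\beta:=\|y\|/L$. Then
$$
\psi(x)-\psi(y)=\frac{x-y}{1+\alpha}-\frac{(\alpha-\beta)y}{(1+\alpha)(1+\beta)}.
$$
Since $(\alpha-\beta)L\le\|x-y\|$ and $\beta/(1+\beta)\le\alpha$, the last term has norm at most $\frac\alpha{1+\alpha}\|x-y\|$. This gives the first inequality. It also gives $\|\chi(x)-\chi(y)\|\le\frac{2\alpha}{1+\alpha}\|x-y\|$, which implies the second. ∎

For part (A), we also need a Gaussian approximation, proved in Appendix A.2.

**Lemma 8 (Gaussian comparison).** *Let $\eta\in(0,1]$ and $s,\varepsilon\le1$. Let $A_i$, $i\in[n]$, be i.i.d. and symmetric, with $\|A_i\|\le n\eta^2$ and $\|\bar A\|_{L^r}\le s$. Then $\mathbb E\|\bar A+b\|^r\le\Gamma(s,\varepsilon)+C\eta$ whenever $\|b\|\le\varepsilon$, with $C$ as in Theorem 1(A).*

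*Proof of the upper bounds in Theorem 1.* The estimator is translation equivariant and the problem is homogeneous. We may therefore assume $\theta=0$ and $s+\varepsilon=1$. Put $\eta=n^{-1/6}$, so that $L=n\eta^2$. The only property of the contamination that we use is $\mathbb E\|D_1\|\le\varepsilon$.

**The size of one observation.** We claim that
$$
\mathbb E\|E_1\|\le\tau\sqrt n\,s, \tag{5}
$$
where $\tau=1$ in (B). In (A), $\tau\ge1$ is at most an absolute constant times $\sqrt p$, and is absolute for the Euclidean norm.

The Gaussian case is clear. For symmetric noise, John's theorem gives a Euclidean norm with $|x|\le\|x\|\le\sqrt p\,|x|$. Insert independent signs and apply the Khintchine–Kahane inequality conditionally on the $E_i$. For an absolute $c>0$,
$$
n\,\mathbb E|\bar E|\ge c\,\mathbb E\Big(\sum_i|E_i|^2\Big)^{1/2}\ge c\sqrt n\,\mathbb E|E_1|.
$$
This proves (5).

**The initial estimator.** We have $n\ge k$, so the block size $\ell$ is at least $n/(2k)$. The noise has mean zero, so Jensen's inequality gives $\mathbb E\|U_j\|\le(n/\ell)s+\varepsilon\le2k$.

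Let $\varrho$ be the median of $\|U_1\|,\dots,\|U_k\|$. At least $m$ block means lie within $\varrho$ of zero, so the selected ball has radius at most $2\varrho$. Any two sets of $m$ indices intersect, and hence $\|\tilde\theta\|\le3\varrho$. At least $m$ block means also have norm at least $\varrho$. By independence,
$$
\mathbb E\varrho^m\le\sum_{|I|=m}\prod_{j\in I}\mathbb E\|U_j\|\le\binom km(2k)^m .
$$
Thus $\|\tilde\theta\|_{L^{2r}}\le C_r$.

**Linearization.** Let $A_i=\psi(E_i)$ and $B_i=\psi(E_i+D_i)-\psi(E_i)$. Then
$$
\hat\theta=\bar A+\bar B+R_n,\qquad R_n=\frac1n\sum_i\big[\chi(Z_i')-\chi(Z_i'-\tilde\theta)\big].
$$
With $w_i=\min\{1,\|Z_i'\|/L\}$, Lemma 7 gives $\|R_n\|\le2\|\tilde\theta\|(\bar w+\|\tilde\theta\|/L)$. By (5), $\mathbb Ew_1\le\tau\sqrt n/L=\tau\eta$. By Bernstein's inequality, $\|\bar w\|_{L^{2r}}\le\tau\eta+C_rn^{-1/2}$. The Cauchy–Schwarz inequality now yields
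$$
\|R_n\|_{L^r}\le C_r\tau\eta. \tag{6}
$$

**Shrinking symmetric noise.** Write $A_i=h_iE_i$, where $h_i\in[0,1]$ is an even function of $E_i$. Given the noise, draw independent signs $S_i$ with conditional means $h_i$. By symmetry, $(S_iE_i)_i$ has the law of $(E_i)_i$. Conditional Jensen's inequality gives
$$
\mathbb E\|\bar A+b\|^r\le\mathbb E\|\bar E+b\|^r\quad\text{for all }b. \tag{7}
$$
In particular, $\|\bar A\|_{L^r}\le s$.

**Conclusion.** By Lemma 7, $\|A_i\|\le L$ and $\|B_i\|\le\min\{2L,\|D_i\|\}$. Hence Lemma 6 applies, and together with (6) it gives
$$
\mathbb E\|\hat\theta\|^r\le\max_{\|b\|\le\varepsilon}\mathbb E\|\bar A+b\|^r+C_r\tau^r\eta .
$$
In (B), the maximum is at most $\Psi_n$ by (7). In (A), it is at most $\Gamma+C\eta$ by Lemma 8. Both $\Psi_n$ and $\Gamma$ are at least $\max\{s,\varepsilon\}^r\ge2^{-r}$, so the additive errors give the stated relative errors. ∎

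### 2.3 A Matching Lower Bound

*Proof of the lower bounds in Theorem 1.* Take $E_i\sim N(0,\Sigma)$ and $\|b\|\le\varepsilon$. The shifts $D_i\equiv b$ and $D_i\equiv-b$ are both feasible for every $u$. The worst-case risk is therefore at least the maximal risk for the data $\theta+E_i+Sb$, where $S$ is one uniform random sign shared by the sample.

The average error $\bar E+Sb$ is symmetric and independent of the residuals $(E_i-\bar E)_i$. Lemma 12 in Appendix A.1, with design $1_n\otimes I_p$, bounds the maximal risk below by
$$
\mathbb E\|\bar E+Sb\|^r=\mathbb E\|n^{-1/2}G_\Sigma+b\|^r .
$$
Taking the supremum over $b$ and $\Sigma\in\mathcal K$ proves (B). Taking it over $b$ and all $\Sigma$ with $\|n^{-1/2}G_\Sigma\|_{L^r}\le s$ proves (A). ∎

## 3 Linear Regression

Let $X\in\mathbb R^{n\times p}$ be fixed and of rank $p$. Fix a norm $\|\cdot\|$ on $\mathbb R^n$ and a budget $\rho>0$. As in CD, the law of the whole outcome vector is perturbed within a Wasserstein-$r$ ball. Thus we observe
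$$
Y'=X\theta+E+\Delta,\qquad \mathbb E\|\Delta\|^r\le\rho^r .
$$
The perturbation $\Delta$ may depend on $E$, and the coordinates of $E$ may be dependent.

### 3.1 General Moment Constraints

We estimate $T\theta$, for a given matrix $T$, under the loss $|\hat t-T\theta|^r$, where $|\cdot|$ is any norm on the target space. The noise satisfies
$$
\mathbb E\,N_j(E)^r\le s_j^r,\qquad j\in[J], \tag{8}
$$
for seminorms $N_j$ on $\mathbb R^n$ and numbers $s_j>0$. The noise class may be any family of laws obeying (8) that contains all finitely supported symmetric laws obeying (8). In particular, the centering condition of CD may be imposed or omitted. We write $\mathcal M$ for the minimax risk.

Define the cost and budget vectors
$$
c(e,d)=\big(\|d\|^r,N_1(e)^r,\dots,N_J(e)^r\big),\qquad c^*=(\rho^r,s_1^r,\dots,s_J^r).
$$
For $\lambda\in[0,\infty)^{J+1}$ and $y\in\mathbb R^n$, let
$$
\mathcal C_\lambda(y)=\big\{t:\ |t-T\theta|^r\le\lambda^\top c(e,d)\ \text{ whenever }y=X\theta+e+d\big\}.
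$$
This set is an intersection of closed balls. Let $\Lambda$ be the set of $\lambda$ for which $\mathcal C_\lambda(y)$ is nonempty for every $y$.

**Theorem 9 (Exact risk under moment constraints).** *With the convention $\min\emptyset=\infty$,*
$$
\mathcal M=\min_{\lambda\in\Lambda}\lambda^\top c^* .
$$
*For a minimizing $\lambda$, every measurable choice $\hat t(y)\in\mathcal C_\lambda(y)$ is exactly minimax.*

*Proof.* **Upper bound.** Let $\lambda\in\Lambda$. Substituting $d=y-X\theta-e$ shows that $y\mapsto\mathcal C_\lambda(y)$ has a closed graph. Its values are nonempty and compact, so it has a Borel selection $\hat t$. Any such selection satisfies $|\hat t(Y')-T\theta|^r\le\lambda^\top c(E,\Delta)$, and so its risk is at most $\lambda^\top c^*$.

**Lower bound.** Let $\pi$ be a finitely supported law of $(E,\Delta)$. Put $H=X^\dagger(E+\Delta)$ and $R=(I-P_X)(E+\Delta)$, and define
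$$
\beta(\pi)=\inf_g\mathbb E_\pi|TH+g(R)|^r .
$$
The functional $\beta$ is concave, being an infimum of linear functionals. It is unchanged by reflecting $\pi$ through the origin, and is multiplied by $a^r$ when $\pi$ is dilated by $a>0$. For $z\in[0,\infty)^{J+1}$, set
$$
v(z)=\sup\{\beta(\pi):\ \pi\text{ finitely supported and symmetric},\ \mathbb E_\pi c(E,\Delta)\le z\}.
$$
Then $v$ is concave, nondecreasing and positively homogeneous. By Lemma 12, $v(c^*)\le\mathcal M$.

If $v(c^*)=\infty$, then $\mathcal M=\infty$, and the upper bound forces $\Lambda=\emptyset$. Otherwise, $v$ is finite everywhere and has a supergradient $\lambda$ at the interior point $c^*$. Monotonicity gives $\lambda\ge0$. Homogeneity gives $v(c^*)=\lambda^\top c^*$ and $v(z)\le\lambda^\top z$ for all $z$. Symmetrizing a law preserves its cost and does not decrease $\beta$. Hence every finitely supported $\pi$ satisfies
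$$
\beta(\pi)\le\lambda^\top\mathbb E_\pi c(E,\Delta). \tag{9}
$$

It remains to show that $\lambda\in\Lambda$. Fix $y$ and finitely many decompositions $y=X\theta_l+e_l+d_l$. Under any law $\pi$ on the pairs $(e_l,d_l)$, the residual $R$ is constant and $H$ takes the values $X^\dagger y-\theta_l$. Thus (9) gives
$$
\max_\pi\ \min_t\ \sum_l\pi_l\big(|t-T\theta_l|^r-\lambda^\top c(e_l,d_l)\big)\le0 .
$$
The minimum may be restricted to the compact ball $|t|\le2\max_l|T\theta_l|$. The objective is continuous, convex in $t$ and linear in $\pi$. By the minimax theorem, some $t$ makes every bracket nonpositive.

The compact balls defining $\mathcal C_\lambda(y)$ therefore have the finite intersection property, so $\mathcal C_\lambda(y)\ne\emptyset$. We conclude that $\lambda\in\Lambda$ and $\lambda^\top c^*=v(c^*)\le\mathcal M$. ∎

### 3.2 Exact Minimaxity of Least Squares

Now let all norms be $\ell_q$, with $q\in[1,\infty]$. The class of CD is given by their centering condition and the bounds
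$$
\|P_XE\|_{L^r}\le s_{\rm pred},\qquad \|X^\dagger E\|_{L^r}\le s_{\rm est}.
$$
The prediction risk $\mathcal M^{\rm pred}$ corresponds to $T=X$, and the estimation risk $\mathcal M^{\rm est}$ to $T=I_p$.

**Theorem 10 (Least squares is exactly minimax).** *For every design $X$, all $q,r$, and all $\rho,s_{\rm pred},s_{\rm est}>0$, the least squares rule $TX^\dagger Y'$ is exactly minimax for both losses. The minimax risk is the minimum of $\lambda_0\rho^r+\lambda_1s_{\rm pred}^r+\lambda_2s_{\rm est}^r$ over all $\lambda\ge0$ such that*
$$
\|T(h+X^\dagger d)\|_q^r\le\lambda_0\|d\|_q^r+\lambda_1\|Xh\|_q^r+\lambda_2\|h\|_q^r\quad\text{for all }h\in\mathbb R^p,\ d\in\mathbb R^n. \tag{10}
$$
*In particular:*

**(A)** *If $s_{\rm est}\ge\|X^\dagger\|_{q\to q}s_{\rm pred}$, then $\mathcal M^{\rm pred}=(s_{\rm pred}+\|P_X\|_{q\to q}\rho)^r$.*

**(B)** *If $s_{\rm pred}\ge\|X\|_{q\to q}s_{\rm est}$, then $\mathcal M^{\rm est}=(s_{\rm est}+\|X^\dagger\|_{q\to q}\rho)^r$.*

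**(C)** *If $q=2$ and $\sigma_{\min},\sigma_{\max}$ are the extreme singular values of $X$, then*
$$
\mathcal M^{\rm pred}=\big(\min\{s_{\rm pred},\sigma_{\max}s_{\rm est}\}+\rho\big)^r,\qquad
\mathcal M^{\rm est}=\Big(\min\Big\{s_{\rm est},\frac{s_{\rm pred}}{\sigma_{\min}}\Big\}+\frac\rho{\sigma_{\min}}\Big)^r .
$$

*Proof.* Fix $y$. In a decomposition $y=X\theta+e+d$, put $h=X^\dagger e$. Then $P_Xe=Xh$ and $\theta=X^\dagger y-h-X^\dagger d$. Every pair $(h,d)$ occurs, as one sees by taking $e=Xh+(I-P_X)(y-d)$.

The cost depends only on $(h,d)$ and is even in this pair. Hence the convex set $\mathcal C_\lambda(y)$ is symmetric about $TX^\dagger y$. It is nonempty exactly when it contains this point, which is condition (10). Theorem 9 now gives the first two claims.

The upper bounds in (A)–(C) follow from Minkowski's inequality for least squares. Conversely, (10) shows that the risk is at least $\|T(h+X^\dagger d)\|_q^r$ whenever $\|d\|_q\le\rho$, $\|Xh\|_q\le s_{\rm pred}$ and $\|h\|_q\le s_{\rm est}$. We choose such a pair with $\|d\|_q=\rho$ in each case.

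- For (A), let $d$ attain the norm of $P_X$, and take $Xh=s_{\rm pred}P_Xd/\|P_Xd\|_q$.
- For (B), let $d$ attain the norm of $X^\dagger$, and take $h=s_{\rm est}X^\dagger d/\|X^\dagger d\|_q$.
- For (C), let $h$ be the largest feasible multiple of a right singular vector, belonging to $\sigma_{\max}$ for prediction and to $\sigma_{\min}$ for estimation. Take $d=\rho Xh/\|Xh\|_2$. ∎

Part (C) also shows that the lower bounds of CD require the two noise budgets to be compatible. A very small value of one budget reduces both risks.

**Least favorable perturbations.** With $(h,d)$ as above and a uniform random sign $S$, the worst case is
$$
E=S\big(Xh-(I-P_X)d\big),\qquad \Delta=Sd .
$$
The noise cancels the part of the perturbation that would appear in the residuals. It can do so because the class leaves $(I-P_X)E$ unconstrained.

### 3.3 Constraints on the Whole Noise Vector

Suppose instead that $\mathbb E\|E\|_q^r\le s^r$, and that we estimate $\theta$ under the loss $\|X(\hat\theta-\theta)\|_q^r$. Let $\kappa_q(X)$ be the smallest $\kappa$ such that, for every $y$, some $t\in\mathbb R^p$ satisfies
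$$
\|X(t-\theta)\|_q\le\kappa\|y-X\theta\|_q\quad\text{for all }\theta. \tag{11}
$$

Let $\phi_q$ be the best constant in the inequality $\|\xi-\mathbb E\xi\|_{L^q}\le\phi_q\|\xi\|_{L^q}$ for real random variables. It is known that $\phi_1=\phi_\infty=2$ and that, for $1<q<\infty$,
$$
\phi_q=\max_{0\le a\le1}\big(a^{q-1}+(1-a)^{q-1}\big)^{1/q}\big(a^{1/(q-1)}+(1-a)^{1/(q-1)}\big)^{1-1/q}\le2^{|1-2/q|}.
$$
Two-valued variables suffice to approach this constant. See Franchetti (1990), Móri (2009), and Section 1 of Shargorodsky and Sharia (2020).

**Theorem 11 (Nonlinear estimators can be necessary).** *The minimax risk is exactly $\kappa_q(X)^r(s+\rho)^r$. Moreover:*

**(A)** *The supremum of $\kappa_q(X)$ over all designs of all sizes is $\phi_q$. For every design, $\ell_q$ regression has risk at most $\phi_q^r(s+\rho)^r$.*

**(B)** *If $n\ge2$ is a power of two, there is a design with $p=n/2$ for which every linear estimator has worst-case risk at least $\big(\tfrac12n^{|1/2-1/q|}\big)^r(s+\rho)^r$.*

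The proof is in Appendix A.4. For $q\ne2$, linear estimators can thus lose a power of $n$, while the minimax risk never exceeds $2^r(s+\rho)^r$.

## 4 Discussion

We have found the sharp constant for location estimation under independent contaminations with symmetric noise, and the exact risk for fixed-design regression. Whether the classical estimator is optimal depends on the exponent and on the noise class.

Several questions remain open. We have not determined the IC constant over the full class $\mathcal P(s)$ in general, and Proposition 5 shows that it can exceed $\Gamma$. We do not claim that the remainder $n^{-1/6}$ is optimal, and the estimator (2) uses the value of $s+\varepsilon$. In regression, our least favorable noise has dependent coordinates, as the model of CD allows. The exact risk under independent coordinates is a separate problem.

## Appendix A. Proofs

### A.1 Reduction to Equivariant Procedures

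The following is a form of the Hunt–Stein argument.

**Lemma 12.** *Let $X$ have full column rank, and let $V$ be a random vector whose law does not depend on $\theta$. Put $H=X^\dagger V$ and $R=V-XH$. For every estimator $\hat t$ and every $a>0$,*
$$
\sup_\theta\mathbb E|\hat t(X\theta+V)-T\theta|^r\ge\inf_g\mathbb E\big[|TH+g(R)|^r\,\mathbf 1\{\|H\|_\infty\le a\}\big].
$$
*If $(H,R)$ and $(-H,R)$ have the same law, the left side is at least $\mathbb E|TH|^r$.*

*Proof.* Average the risk over $\theta\in[-M-a,M+a]^p$, and restrict the expectation to the event $\|H\|_\infty\le a$. Substitute $z=\theta+H$. On this event, the range of $z$ contains $[-M,M]^p$.

For fixed $z$, the error equals $TH+g_z(R)$, where $g_z(R)=\hat t(Xz+R)-Tz$. By Tonelli's theorem, the average risk is at least $(M/(M+a))^p$ times the stated infimum. Now let $M\to\infty$.

Under the symmetry assumption, convexity shows that $g=0$ attains the infimum. Letting $a\to\infty$ proves the last claim. ∎

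### A.2 Proof of Lemma 8

We use Lindeberg's replacement method. Here $C$ depends only on $(r,p)$, and only on $r$ in the Euclidean case. By John's theorem, we may assume that $\|\cdot\|$ is within a factor $C$ of the Euclidean norm.

**Smoothing.** There is a smooth function $f$, with derivatives of polynomial growth, such that
$$
\big|f(x)-\|x\|^r\big|\le C\eta(\eta+\|x\|)^{r-1},\qquad
\big|D^4f(x)[v,v,v,v]\big|\le C\eta^{-3}(\eta+\|x\|)^{r-1}\|v\|^4 .
$$
For a general norm, convolve $\|\cdot\|^r$ with a smooth mollifier supported in the ball of radius $\eta$. Put one derivative on $\|\cdot\|^r$ and three on the mollifier.

For the Euclidean norm, take $f(x)=\|(x,\eta)\|_2^r$. The fourth derivative of $\|z\|_2^r$ in direction $v$ is bounded in absolute value by $C_r\|z\|_2^{r-4}\|v\|_2^4$. This follows from homogeneity after restricting to the plane spanned by $z$ and $v$, so the constant does not depend on $p$.

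**Moments.** Put $a_i=A_i/n$, so that $\|a_i\|\le\eta^2$. Let $g_i$ be independent centered Gaussian vectors with the covariance of $a_1$, independent of the $a_i$. Set $G=\sum_ig_i$ and $\gamma=\|G\|_{L^r}$.

Orthogonality in the Euclidean norm and the Hoffmann-Jørgensen inequality give $n\,\mathbb E\|a_1\|^2\le C\,\mathbb E\|\bar A\|^2\le C$. Also $\mathbb E\|g_1\|^2\le C\,\mathbb E\|a_1\|^2\le C\eta^4$. By Gaussian moment equivalence, both $v=a_i$ and $v=g_i$ therefore satisfy
$$
\mathbb E\|v\|^4\le C\eta^4/n,\qquad \mathbb E\|v\|^{r+3}\le C\eta^{2r+2}/n\le C\eta^{r+3}/n .
$$

**Replacement.** Let $W_i=b+\sum_{j<i}a_j+\sum_{j>i}g_j$. By Jensen's inequality, $\|W_i\|_{L^r}\le\|b\|+s+\gamma$. Expand $f(W_i+a_i)$ and $f(W_i+g_i)$ to third order around $W_i$. The two Taylor polynomials have equal expectations, since the odd moments vanish and the covariances agree. Each remainder has expected absolute value at most
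$$
C\eta^{-3}\,\mathbb E\big[(\eta+\|W_i\|+\|v\|)^{r-1}\|v\|^4\big]\le\frac{C\eta}n(\eta+s+\gamma+\|b\|)^{r-1}.
$$
Summing over $i$ and adding the smoothing errors, we obtain
$$
\big|\mathbb E\|\bar A+b\|^r-\mathbb E\|G+b\|^r\big|\le C\eta(\eta+s+\gamma+\|b\|)^{r-1}. \tag{12}
$$

If $\gamma>s+\eta$, then (12) with $b=0$ gives $\gamma^r\le(s+C\eta)\gamma^{r-1}$. Hence $\gamma\le s+C\eta$ in all cases. Let $G'=G$ if $\gamma\le s$, and $G'=(s/\gamma)G$ otherwise. Then $G'$ is feasible in the definition of $\Gamma$, and $\|G-G'\|_{L^r}\le C\eta$. Since $\Gamma\le2^r$,
$$
\mathbb E\|G+b\|^r\le(\Gamma^{1/r}+C\eta)^r\le\Gamma+C\eta .
$$
A second application of (12) completes the proof. ∎

### A.3 Location Families

**Proof of Corollary 2.** For part 1, the function $\mathbb E|ag+b|^r$ is convex and even in each of $a$ and $b$. It is therefore nondecreasing in $|a|$ and in $|b|$.

For part 2, note that for $r\le2$ and real $x,y$,
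$$
\tfrac12\big(|x+y|^r+|x-y|^r\big)\le(x^2+y^2)^{r/2}\le|x|^r+|y|^r. \tag{13}
$$
Summing over coordinates gives $\Gamma\le s^r+\varepsilon^r$. Equality is attained by placing $G$ and $b$ on different coordinate axes.

For part 3, we first show that $\Gamma\ge s+\varepsilon$. For $q=1$, this follows from part 2. For $q=\infty$, take $G$ along $e_1+e_2$ and $b=\varepsilon(e_1-e_2)$, so that $\|G+b\|_\infty=\|G\|_\infty+\varepsilon$. The lower bound of Theorem 1 now matches the upper bound $s+\varepsilon$ on the risk of the sample mean over $\mathcal P(s)$.

For part 4, let $g\sim N(0,I_p)$. The variable $\|g/\sqrt n+b\|_2$ has second moment $p/n+\|b\|_2^2$. Its variance is at most $1/n$ by the Gaussian Poincaré inequality. ∎

**Proof of Proposition 3.** For part 1, the upper bound is the triangle inequality. For the lower bound, fix a unit vector $v$. Independently of the noise, let $D_i=\varepsilon v/\alpha$ with probability $\alpha$, and $D_i=0$ otherwise. Since $\mathbb P(\bar D\ne0)\le n\alpha$,
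$$
\mathbb E\|\bar E+\bar D\|\ge\varepsilon+(1-2n\alpha)\mathbb E\|\bar E\|.
$$
Now let $\alpha\to0$.

For part 2, let $E_i=\pm M$ with probability $\alpha/2$ each, and $E_i=0$ otherwise. Choose $M$ so that $\|\bar E\|_{L^r}=s$, and take $D_i\equiv\varepsilon$. Splitting according to whether $\bar E=0$ gives
$$
\mathbb E|\bar E+\varepsilon|^r\ge(1-n\alpha)\varepsilon^r+\big(s-\varepsilon(n\alpha)^{1/r}\big)_+^r .
$$
The right side tends to $s^r+\varepsilon^r$ as $\alpha\to0$. The last inequality in (13) is strict when $r<2$ and $xy\ne0$. Part 1 of Corollary 2 therefore gives $\Gamma<s^r+\varepsilon^r$. ∎

**Proof of Proposition 5.** Take $s=1$, $\varepsilon\ge1$ and $\alpha=\varepsilon^{-2}$. The constants $c,C>0$ below depend only on $r$. Let $\beta_i$ be i.i.d. Bernoulli$(\alpha/n)$ variables, and put $N=\sum_i\beta_i$. Then $\alpha/2\le\mathbb P(N\ge1)\le\alpha$. Since $\mathbb P(N=j)\le\alpha^j/j!$, we also have $\mathbb EN^r\le C\alpha$.

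Put $a=1/\|N\|_{L^r}\ge c\alpha^{-1/r}$, and let $t\ge0$ minimize $\mathbb E|t-aN|^r$ over the real line. The noise $E_i=t-na\beta_i$ has $\bar E=t-aN$, so its law belongs to $\mathcal P(1)$. The first-order condition for $t$ gives
$$
t^{r-1}\ge\mathbb E(t-aN)_+^{r-1}=\mathbb E(aN-t)_+^{r-1}\ge\frac\alpha2(a-t)_+^{r-1}.
$$
Hence $t\ge ca\alpha^{1/(r-1)}\ge c\alpha^{1/(r(r-1))}$.

Consider this noise with $D_i\equiv\varepsilon$ and $\theta=-(t+\varepsilon)$, together with the reflection of this model through zero. In both models, every observation equals zero with probability at least $1-\alpha$. Any estimator therefore has risk at least $(1-\alpha)(t+\varepsilon)^r$ in one of them.

For $r>2$, the exponent $\zeta=1+2/(r(r-1))$ is less than $2$. For large $\varepsilon$, the last bound is thus at least $\varepsilon^r(1+c\varepsilon^{-\zeta})$, uniformly in $n$. On the other hand, part 1 of Corollary 2 and a second-order Taylor expansion give $\Gamma(1,\varepsilon)\le\varepsilon^r(1+C\varepsilon^{-2})$. ∎

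### A.4 Proof of Theorem 11

**The exact risk.** Apply Theorem 9 with $J=1$, $N_1=\|\cdot\|_q$, $T=I_p$ and $|h|=\|Xh\|_q$. Write $\kappa=\kappa_q(X)$. By convexity,
$$
\|e+d\|_q^r\le(s+\rho)^{r-1}\big(\rho^{1-r}\|d\|_q^r+s^{1-r}\|e\|_q^r\big).
$$
Thus $\lambda=\kappa^r(s+\rho)^{r-1}(\rho^{1-r},s^{1-r})$ belongs to $\Lambda$, and $\lambda^\top c^*=\kappa^r(s+\rho)^r$.

Conversely, take any $\lambda\in\Lambda$, and split $y-X\theta$ between $e$ and $d$ in the ratio $s:\rho$. This shows that every $t\in\mathcal C_\lambda(y)$ satisfies (11) with the constant $(\lambda^\top c^*)^{1/r}/(s+\rho)$. Hence $\lambda^\top c^*\ge\kappa^r(s+\rho)^r$.

**Part (A).** Let $t$ minimize $\|y-Xt\|_q$. Put $z=y-Xt$ and $v=y-X\theta$, so that $X(t-\theta)=v-z$. We claim that $\|v-z\|_q\le\phi_q\|v\|_q$. For $q\in\{1,\infty\}$, this follows from $\|z\|_q\le\|v\|_q$. It is also clear if $z=0$.

Otherwise, the first-order condition for $t$ gives $\sum_i|z_i|^{q-1}\operatorname{sgn}(z_i)(v_i-z_i)=0$. Equivalently, the variable $\xi_i=v_i/z_i$ has mean one under the probabilities $|z_i|^q/\|z\|_q^q$ on the support of $z$. By the definition of $\phi_q$,
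$$
\sum_{z_i\ne0}|v_i-z_i|^q\le\phi_q^q\sum_{z_i\ne0}|v_i|^q .
$$
Adding the remaining coordinates proves the claim, since $\phi_q\ge1$. It follows that $\kappa_q(X)\le\phi_q$, and Minkowski's inequality gives the risk bound for $\ell_q$ regression.

For sharpness, let the column space of $X$ be $\{v:\sum_iv_i=0\}$, and take $y=1_n$. The vectors $Xt$ satisfying (11) form a nonempty convex set that is invariant under permutations. Averaging over permutations shows that this set contains zero. Hence $\|v-1_n\|_q\le\kappa\|v\|_q$ whenever $\bar v=1$.

By homogeneity and continuity, $\kappa$ bounds the norm of the centering operator on the uniform $n$-point probability space. Every two-point law can be approximated on these spaces, so these norms tend to $\phi_q$ as $n\to\infty$.

**Part (B).** We use a Hadamard construction of the kind introduced by Sobczyk (1941). Let $U$ be the Sylvester–Hadamard matrix of order $n$, divided by $\sqrt n$. It is symmetric and orthogonal, with trace zero. Let the columns of $X$ be a basis of its eigenspace for the eigenvalue $1$, which has dimension $n/2$.

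A linear estimator $MY'$ has infinite worst-case risk unless $MX=I_p$. In that case, $Q=XM$ is a projection onto the column space of $X$, and the worst-case risk is $\|Q\|_{q\to q}^r(s+\rho)^r$. Since $UQ=Q$, the columns $u_i$ of $U$ and the coordinate vectors $e_i$ satisfy
$$
\frac n2=\operatorname{Tr}(UQ)=\sum_i\langle u_i,Qe_i\rangle=\sum_i\langle e_i,Qu_i\rangle .
$$
We have $\|u_i\|_a=n^{1/a-1/2}$ for every $a\in[1,\infty]$. Applying Hölder's inequality to each of the two sums gives
$$
\tfrac12\le\|Q\|_{q\to q}\min\{n^{1/2-1/q},\,n^{1/q-1/2}\}.
$$
Hence $\|Q\|_{q\to q}\ge\frac12n^{|1/2-1/q|}$. ∎
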